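# A POLYNOMIAL PRIMAL–DUAL ALGORITHM THAT SEES THE COSTS ONLY THROUGH THE RATIO TEST

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the primal–dual method of Dantzig, Ford and Fulkerson, the direction of dual ascent is computed without the costs, which decide only where each step ends. We give an algorithm with the same property that is polynomial. From a dual feasible start, it solves a program with $m$ equations and $n$ variables in $O(nm^3\log(2m\kappa))$ steps, whatever the costs. For integer $A$ and $b$, $\kappa$ may be taken as the largest absolute subdeterminant of $(A,b)$.

We also give a lower bound for the original scheme. For a single pair $(A,b)$, every fixed convex measure of infeasibility that is differentiable at $b$ forces $2^{m-1}$ steps for one of $m$ cost vectors.

## 1. INTRODUCTION

Dantzig, Ford and Fulkerson [6] carried the Hungarian method over to general linear programs. Their algorithm takes its direction from a restricted primal problem, in which no costs appear, and its step length from a ratio test. They hoped for few iterations, and they observed that the restricted primal seemed to need the simplex method.

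Zadeh [18] showed that the number of iterations can be exponential. For networks there are better ways of choosing a direction from the tight constraints alone, and these are strongly polynomial [10, 12]. Their extension to general matrices has a bound that grows in proportion to a condition number, which may itself be exponential [9]. The circuit algorithm of [4] depends only on the logarithm of that number, but it reads the current slacks and solves auxiliary linear programs to find its directions. Natura [15] constructs strongly polynomial circuit walks when the target is already known.

This leaves two questions. Can a better objective for the restricted primal make the method polynomial? If not, is there a polynomial method in which the costs act only through the ratio test?

Section 3 answers the first question negatively for every convex measure of infeasibility differentiable at $b$, even one designed for the given $A$ and $b$. The bound applies to any process that starts from a solved restricted primal, keeps complementary slackness, and lets neither the infeasibility nor the dual objective get worse. A companion theorem drops convexity and treats any fixed order of preference among directions. Such a rule is either exponential or unable to finish a certain square problem except through a tie in the ratio test. The closest earlier results concern the simplex method: Black [3] treats steepest-edge rules for classes of norms, and Disser, Loho, Maat and Mosis [7] treat ranking-based rules. Each of our examples is of the Klee–Minty kind [14]. What is new is an argument that no one rule can escape all $m$ of them.

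Section 4 answers the second question affirmatively. The algorithm raises a primal variable whenever its column blocks a step, and periodically changes the norm in which infeasibility is measured. Its directions are multiples of rows of basis inverses, and its steps are maximal. It uses only the index of the blocking column, and it contains no imbedded simplex method or other linear programming routine.

The updates come from the rescaled perceptron algorithms for homogeneous inequalities [2, 8], in the form given in [5, 13]. There all the inequalities pass through one point. Here they are met at different points, separated by distances that the algorithm does not know. Lemma 3 overcomes this difficulty, and the use of circuits makes the bound independent of the costs. The final counting argument follows the pattern of [12, 17].

The algorithm is not offered as the fastest way to solve linear programs. Bounds independent of the costs go back to Tardos [17], and a recent preprint [19] announces a strongly polynomial algorithm. The point is that the ratio test alone supplies enough information about the costs.

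## 2. THE PRIMAL AND DUAL PROBLEMS

Let $A$ be an $m\times n$ matrix of rank $m$ with nonzero columns $a_1,\dots,a_n$, and let $b\ne0$. The two problems are

$$\text{minimize } c\cdot x\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$

$$\text{maximize } b\cdot\pi\quad\text{subject to}\quad s_j(\pi)=c_j-a_j\cdot\pi\ge0\quad(j=1,\dots,n). \tag{2}$$

Column $j$ is *tight* at $\pi$ if $s_j(\pi)=0$. A pair $(x,\pi)$ is *complementary* if $x\ge0$, $\pi$ is dual feasible, and $x_j>0$ only for tight columns. If also $Ax=b$, both are optimal.

A *measure of infeasibility* is a convex function $\Phi:\mathbb R^m\to[0,\infty]$ that vanishes exactly at $0$. The *restricted primal* at $\pi$ is to minimize $\Phi(b-Ax)$ over the $x$ complementary to $\pi$. In [6], $\Phi(r)=\sum r_i$ for $r\ge0$, and $\Phi(r)=\infty$ otherwise. The method of [1] uses the sum of squares.

Given a dual feasible $\pi$ and a direction $g$ with $b\cdot g>0$, the *ratio test* replaces $\pi$ by $\pi+\theta g$, where

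$$\theta=\min\{s_j(\pi)/(a_j\cdot g):a_j\cdot g>0\}. \tag{3}$$

It reports one minimizing index, the *blocking column*. We allow $\theta=0$. If no $a_j\cdot g$ is positive, $g$ is *unblocked*, and it proves (1) infeasible.

A *circuit* is a nonzero vector $g$ orthogonal to $m-1$ independent columns of $A$. It is *ascending* if $b\cdot g>0$. Put $a_0=-b$. We say that $g$ *conforms* to $d$ if, for $j=0,\dots,n$, the number $a_j\cdot g$ is zero or has the sign of $a_j\cdot d$. The following decomposition is classical; see [4].

**Lemma 1.** *If $b\cdot d>0$, then $d$ is a sum of at most $m$ vectors conforming to $d$, each of which is an ascending circuit or is orthogonal to $b$. The sum can be found in polynomially many arithmetic operations.*

*Proof.* The vectors conforming to $d$ form a pointed cone. Each extreme ray is orthogonal to $m-1$ independent vectors among $a_0,\dots,a_n$. Apply the usual constructive proof of Carathéodory's theorem. ∎

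## 3. THE RESTRICTED PRIMAL WITH A FIXED OBJECTIVE

Let $m\ge2$, $M=100m$, $h_k=M^{m-1-k}$ and $b=(1,\dots,1)$. We construct $m$ dual problems. For problem $i$, with subscripts of $\pi$ read modulo $m$, define

$$y_0=-b\cdot\pi,\qquad y_k=\sum_{l\ne i}\pi_l-m\pi_{i+k}\quad(k=1,\dots,m-1).$$

These forms are coordinates on $\mathbb R^m$, since

$$-m\pi_{i+k}=y_k+(y_1+\dots+y_{m-1}). \tag{4}$$

The constraints of problem $i$ are

$$-y_0\le h_0,\qquad 2y_{k-1}-My_k\le0,\qquad -2y_{k-1}-My_k\le2h_{k-1}\quad(k=1,\dots,m-1). \tag{5}$$

In terms of $v_k=1+y_k/h_k$ they read $v_0\ge0$ and $v_k\ge|2v_{k-1}-1|$. The objective is to minimize $v_0$.

Let *path $i$* be the set where $v_k=|2v_{k-1}-1|$ for every $k\ge1$, as $v_0$ falls from $1$ to $0$. It leads from $\pi=0$ to an optimal point. Its corners occur at the multiples of $2^{-(m-1)}$ in $v_0$, so it has $2^{m-1}$ edges. Along an edge, one constraint of each pair in (5) is tight; we call these the $m-1$ *columns of the edge*. The straight continuation of an edge beyond its forward end is infeasible.

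Let $A$ consist of the columns of all $m$ problems. It has fewer than $2m^2$ columns, with integer entries of absolute value at most $101m^2$. In problem $i$, give the columns not occurring in (5) the cost $M^{m+2}$. They are never tight on path $i$, where $\|\pi\|_1\le2mh_0$. The problems now share $A$ and $b$ and differ only in their costs.

**Lemma 2.** *Choose any one edge from each path. Let $q^i$ be the direction of the edge from path $i$, scaled so that $b\cdot q^i=1$.*

*(a) There are vectors $p_1,\dots,p_m$ with $p_k\cdot q^l=\delta_{kl}$, and their sum is $b$.*

*(b) Suppose $a\cdot\sigma\le0$ for every column $a$ of the $i$th edge, and $\sigma$ is not a multiple of $q^i$. Then $p_k\cdot\sigma<0$ for all $k\ne i$.*

*(c) Each $p_k$ with $k\ne i$ is a nonnegative combination of the columns of the $i$th edge.*

*Proof.* Put $\eta=2/(M-2)$. Since $|y_k(q^i)|=(2/M)^k$, we have $\sum_{k\ge1}|y_k(q^i)|\le\eta$. By (4), the components of $q^i$ other than the $i$th are at most $2\eta/m$ in absolute value. Hence $\|q^i-e_i\|_1\le4\eta$. The matrix $Z$ with columns $q^i$ is therefore invertible, and for all $d$,

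$$\|Z^{-1}d-d\|_1\le\frac{4\eta}{1-4\eta}\|d\|_1=\frac{8}{M-10}\|d\|_1. \tag{6}$$

Take the $p_k$ to be the rows of $Z^{-1}$. Both $\sum p_k$ and $b$ have inner product $1$ with every $q^l$, which proves (a).

For (b), put $d=\sigma-(b\cdot\sigma)q^i\ne0$. Then $y_0(d)=0$ and, with signs determined by the edge,

$$\xi_k:=y_k(d)\pm(2/M)\,y_{k-1}(d)\ge0\qquad(k=1,\dots,m-1).$$

The sum $S=\sum\xi_k$ is positive because $d\ne0$. The quantity $E=\sum|y_k(d)-\xi_k|$ satisfies $E\le(2/M)(S+E)$, so $E\le\eta S$. Now (4) gives

$$\frac{S}{2m}\le-d_k\le\frac{5S}{2m}\qquad(k\ne i).$$

Since $b\cdot d=0$, it follows that $\|d\|_1\le5S$. For $k\ne i$, (6) yields

$$p_k\cdot\sigma=p_k\cdot d\le-\frac S{2m}+\frac{40S}{M-10}<0.$$

Part (c) follows from (a), (b) and Farkas' lemma. ∎

A *$\Phi$-process* starts with $\pi=0$ and an optimal solution $x$ of the restricted primal there. It then changes $x$ with $\pi$ fixed, or $\pi$ with $x$ fixed, in any manner subject to three conditions:

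- the pair stays complementary;
- $b\cdot\pi$ never decreases;
- $\Phi(b-Ax)$ never exceeds its starting value.

The algorithm of [6], started from $\pi=0$, is one such process. In general a process may use all the data and its whole history.

**Theorem 1.** *Let $\Phi$ be a measure of infeasibility that is finite near $b$ and differentiable at $b$. On one of the $m$ problems, every $\Phi$-process changes $\pi$ at least $2^{m-1}$ times before $\pi$ is optimal.*

*Proof.* Let $w_k$ be the infimum in the first restricted primal of problem $k$. Its available columns are those of the first edge of path $k$. Choose $i$ with $w_i$ least.

We first show that $w_i<\Phi(b)$. Otherwise $x=0$ solves all $m$ of these restricted primals, so $\sigma=\nabla\Phi(b)$ satisfies $a\cdot\sigma\le0$ for the columns of every first edge. By Lemma 2(c), $p_k\cdot\sigma\le0$ for every $k$, and hence $b\cdot\sigma\le0$. But convexity gives $b\cdot\sigma\ge\Phi(b)-\Phi(0)>0$.

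Consider a process on problem $i$, standing at a nonoptimal point $\pi$ of path $i$ with primal vector $x$. Apply Lemma 2 to the edge that leads forward from $\pi$ and to the first edges of the other paths. Write

$$Ax=\sum_k\beta_kp_k,\qquad\beta_k=q^k\cdot Ax.$$

Since $q^i$ is a feasible direction and $x$ uses only tight columns, $\beta_i\le0$. In particular $Ax\ne b$, so $w_i\ge\Phi(b-Ax)>0$.

Suppose $\pi$ is now changed by a vector $\sigma$ that is not a multiple of $q^i$. The numbers $\alpha_k=-p_k\cdot\sigma$, $k\ne i$, are positive by Lemma 2(b). Complementarity before and after the change gives

$$0=\sigma\cdot Ax=\beta_i\,(b\cdot\sigma)+\sum_{k\ne i}\alpha_k(\beta_i-\beta_k). \tag{7}$$

The first term on the right is at most zero. Hence the least of $\beta_1,\dots,\beta_m$ is attained at some $k\ne i$. Call it $-\mu$, so that $\mu\ge0$. If $\mu=0$, then $\beta_i=0$, and (7) forces $Ax=0$. This is impossible because $\Phi(b)>w_i$. Thus $\mu>0$.

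The vector $f=(Ax+\mu b)/(1+\mu)$ is a nonnegative combination of the $p_l$ with $l\ne k$. By Lemma 2(c) it is available in the first restricted primal of problem $k$. Therefore

$$w_k\le\Phi(b-f)=\Phi\Big(\frac{b-Ax}{1+\mu}\Big)\le\frac{w_i}{1+\mu}<w_i,$$

contrary to the choice of $i$.

Every change of $\pi$ thus runs forward along an edge of the path, and it cannot pass the end of that edge. ∎

The theorem covers the sum of errors with any positive weights, every $\ell_p$ norm with $1\le p<\infty$, and every positive definite quadratic form. Some condition at $b$ is necessary. If $\Phi$ is finite only on the segment from $0$ to $b$, the process may keep $x=0$, and then it can move to the optimum in one step.

The same construction gives a result with no convexity or continuity assumption. Keep $b=(1,\dots,1)$, and for a finite set $J\subset\mathbb R^m$ put

$$C(J)=\{\sigma:\ b\cdot\sigma=1,\ a\cdot\sigma\le0\text{ for all }a\in J\}.$$

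A *rule* selects a point $\sigma(C)$ from each nonempty set $C$ of this form. Its method takes $J$ to be the tight columns and makes a ratio test along $\sigma(C(J))$. It stops when $C(J)$ is empty, that is, when $\pi$ is optimal.

Call a rule *consistent* if $C'\subset C$ and $\sigma(C)\in C'$ imply $\sigma(C')=\sigma(C)$. This is Nash's independence of irrelevant alternatives [16]. It holds whenever the rule selects the best available direction in some fixed total order.

**Theorem 2.** *For every consistent rule, at least one of the following holds.*

*(I) On one of the $m$ problems, started at $\pi=0$, the method takes $2^{m-1}$ steps.*

*(II) There is a nonsingular rational $m\times m$ matrix, of size polynomial in $m$ and with columns summing to $b$, that has the following property. For any costs and any nonoptimal start, the method never reaches the optimum except by a step in which two or more columns become tight at once.*

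*Proof.* Suppose (I) fails. Then each path $i$ has an edge at whose initial point the rule does not select the edge direction $q^i$. Let $J_i$ be the set of tight columns at that point, and apply Lemma 2 to these edges. With $C_i=C(\{p_k:k\ne i\})$, we have

$$q^i\in C(J_i)\subset C_i.$$

Consistency gives $\sigma(C_i)\ne q^i$ for every $i$.

Take $p_1,\dots,p_m$ as the columns. The primal solution is $(1,\dots,1)$, so all columns are tight at the dual optimum. If the last step made only $p_i$ newly tight, the other columns would be tight throughout it. Its direction $\sigma(C_i)$ would then be $q^i$, a contradiction. ∎

## 4. THE ALGORITHM

We return to a general problem (1), with a dual feasible $\pi$ given. Multiplying the equations by a basis inverse, we may suppose that $a_1,\dots,a_m$ are the unit vectors. This only changes the coordinates of $\pi$.

Let $\kappa\ge1$ be a given number with two properties:

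- every entry of $A$ has absolute value at most $\kappa$;
- every nonzero component of a basic solution of $Ax=b$, feasible or not, has absolute value between $1/\kappa$ and $\kappa$.

If the original $A$ and $b$ are integral, Cramer's rule shows that the largest absolute $m\times m$ subdeterminant of $(A,b)$, or any upper bound for it, will serve. Each of $a_0,\dots,a_n$ has Euclidean length at most $\sqrt m\,\kappa$.

If $g$ is an ascending circuit and $a_j\cdot g\ne0$ with $j\ge1$, then $b\cdot g/(a_j\cdot g)$ is a component of a basic solution. Thus

$$(b\cdot g)/\kappa\le|a_j\cdot g|\le\kappa\,(b\cdot g). \tag{8}$$

The algorithm keeps a positive definite matrix $Q=\sum_{j=0}^n\omega_ja_ja_j^{\mathsf T}$ with all $\omega_j\ge0$. Initially $Q=I$. Write

$$\|d\|=(d^{\mathsf T}Qd)^{1/2},\qquad\|r\|_*=(r^{\mathsf T}Q^{-1}r)^{1/2},\qquad T=1024m^2.$$

**A round.** For $j=0,\dots,n$, let $\nu_j$ be the power of two with $\tfrac12<\nu_j\|a_j\|_*\le1$. Set $r=0$. For $t=1,\dots,T$, do the following.

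1. Put $\sigma=Q^{-1}r$. If $\nu_0\,b\cdot\sigma<1$, set $j=0$ and go to step 3.
2. Decompose $\sigma$ by Lemma 1, and select a term $g$ that maximizes
$$2\,\frac{b\cdot g}{b\cdot\sigma}-\frac{r\cdot g}{r\cdot\sigma}. \tag{9}$$
Make a ratio test along $g$. If $g$ is unblocked, stop. Otherwise let $j$ be the blocking column.
3. Put $u_t=\nu_ja_j$ and replace $r$ by $r-u_t$.

At the end of the round, replace $Q$ by

$$Q+\frac1T\sum_{t=1}^Tu_tu_t^{\mathsf T}. \tag{10}$$

The vector $r$ is a primal residual $\lambda b-Ax$ with $\lambda\ge0$ and $x\ge0$. Step 3 raises either $\lambda$ or the variable of a tight column. In contrast with Section 3, that column need not stay tight, and the measure $\|r\|_*$ changes from round to round.

We record some properties of step 2. Because each term $g$ conforms to $\sigma$, the form of $Q$ gives

$$\|g\|\le\|\sigma\|,\qquad r\cdot g=\sum_j\omega_j(a_j\cdot\sigma)(a_j\cdot g)\ge0.$$

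The values (9) sum to $1$ over the terms, so the selected value is at least $1/m$. Consequently

$$b\cdot g\ge\frac{b\cdot\sigma}{2m},\qquad r\cdot g\le2\,\frac{r\cdot\sigma}{b\cdot\sigma}\,b\cdot g.$$

In particular $g$ is an ascending circuit.

A blocking column has $a_j\cdot g>0$, and hence $a_j\cdot\sigma>0$. So $u_t\cdot\sigma>-1$ in every iteration, including those with $j=0$. It follows that

$$\|r-u_t\|_*^2=\|r\|_*^2-2u_t\cdot\sigma+\|u_t\|_*^2\le\|r\|_*^2+3.$$

Throughout the round, therefore, $r\cdot\sigma=\|\sigma\|^2=\|r\|_*^2\le3T$. Since $b\cdot\sigma\ge1/\nu_0$ in step 2, the selected circuit satisfies

$$b\cdot g\ge\frac1{2m\nu_0},\qquad r\cdot g\le6T\nu_0\,b\cdot g,\qquad\|g\|\le\sqrt{3T}. \tag{11}$$

**Lemma 3.** *Suppose a round is completed, ends at $\pi'$, and raises the dual objective by $\gamma$. Let $K$ be a set of dual feasible points that contains $\pi'$ and on which $b\cdot z\ge b\cdot\pi'$. Suppose $K$ has diameter at most $D$ in the norm of the round. Then its diameter $D'$ after the update (10) satisfies*

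$$D'^2\le D^2+12\nu_0\gamma D+\frac{0.11}{m}D^2.$$

*Proof.* Let $\pi(t)$ and $r(t)$ be the values after iteration $t$. For $z\in K$ put

$$\ell_t(z)=u_t\cdot(\pi(t)-z).$$

This is nonnegative. If $j\ge1$, column $j$ is tight at $\pi(t)$ and $z$ is feasible. If $j=0$, we use $b\cdot z\ge b\cdot\pi(t)$.

Since $u_t=r(t-1)-r(t)$ and $r(0)=0$, summation by parts and (11) give

$$\sum_t\ell_t(z)=\sum_tr(t-1)\cdot\big(\pi(t)-\pi(t-1)\big)+r(T)\cdot(z-\pi')\le6T\nu_0\gamma+\sqrt{3T}\,D. \tag{12}$$

For $z,z'\in K$, the number $|u_t\cdot(z-z')|$ is at most $D$, and it is also at most $\ell_t(z)+\ell_t(z')$. Hence the update increases $\|z-z'\|^2$ by at most

$$\frac DT\sum_t\big(\ell_t(z)+\ell_t(z')\big)\le12\nu_0\gamma D+2\sqrt{3/T}\,D^2.$$

Finally, $2\sqrt{3/T}<0.11/m$. ∎

The next lemma shows that the length of $b$ falls faster than the term $0.11/m$ lets the diameter grow.

**Lemma 4.** *After $R\ge1$ completed rounds starting from $Q=I$,*

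$$\|b\|_*^2\le2^{14}Rm^4\kappa^4\,(5/4)^{-R/m}.$$

*Proof.* In each round, the positive semidefinite matrix $T^{-1}\sum Q^{-1/2}u_tu_t^{\mathsf T}Q^{-1/2}$ has trace greater than $1/4$. So (10) multiplies $\det Q$ by at least $5/4$. By the inequality of the means, the final matrix has trace at least $m(5/4)^{R/m}$.

For a blocking column $j$, (8) and (11) give

$$\frac1{2m\kappa\nu_0}\le a_j\cdot g\le\|a_j\|_*\|g\|\le\frac{\sqrt{3T}}{\nu_j}.$$

Thus $\nu_j^2\le12288\,m^4\kappa^2\nu_0^2$, and this is trivially true for $j=0$.

Let $L$ be the final value of $\|b\|_*$. Since $Q$ only increases, $\nu_0\le1/L$ in every round, and $L^2\le m\kappa^2$. The final trace is therefore at most

$$m+12288\,Rm^5\kappa^4/L^2\le2^{14}Rm^5\kappa^4/L^2.$$

Comparing the two bounds on the trace proves the lemma. ∎

**Theorem 3.** *Suppose $R\ge1$ rounds are completed from $Q=I$, with ties in (3) broken arbitrarily. Let $\pi^k$ be the dual point after $k$ rounds. For every dual feasible $z$ with $b\cdot z>b\cdot\pi^R$,*

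$$\left(\frac{b\cdot z-b\cdot\pi^R}{b\cdot z-b\cdot\pi^0}\right)^{14}\le2^{21}(m\kappa)^6e^{-R/(18m)}. \tag{13}$$

*Thus, if the dual is bounded and $0<\varepsilon<1$, then $O(m^3\log(2m\kappa/\varepsilon))$ ratio tests reduce the gap to the optimal value to at most $\varepsilon$ times its initial size.*

*Proof.* Put $G_k=b\cdot(z-\pi^k)>0$. Decompose $z-\pi^0$ by Lemma 1 and discard the terms orthogonal to $b$. By conformity, this replaces $z$ by a feasible point with the same objective value.

Each of $\pi^0,\dots,\pi^R,z$ is now $\pi^0$ plus a nonnegative combination of ascending circuits, with total gain at most $G_0$. By (8), applied to the unit columns, each lies within Euclidean distance $\sqrt m\,\kappa G_0$ of $\pi^0$.

Let $D_k$ be the diameter of $\{\pi^k,\dots,\pi^R,z\}$ in the norm in force after $k$ rounds. Then $D_0^2\le4m\kappa^2G_0^2$. In that norm $G_k\le\|b\|_*D_k$, so the next round has $\nu_0\le D_k/G_k$. Apply Lemma 3 with $K=\{\pi^{k+1},\dots,\pi^R,z\}$ and $D=D_k$. Using $1-s\le\ln(1/s)$, we get

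$$\frac{D_{k+1}^2}{D_k^2}\le1+12\Big(1-\frac{G_{k+1}}{G_k}\Big)+\frac{0.11}m\le\Big(\frac{G_k}{G_{k+1}}\Big)^{12}e^{0.11/m}.$$

Multiply these inequalities, and use $G_R\le\|b\|_*D_R$ with Lemma 4. Since $\ln(5/4)-0.11>1/9$, the result is

$$(G_R/G_0)^{14}\le2^{16}Rm^5\kappa^6e^{-R/(9m)}.$$

The bound $R\le18m\,e^{R/(18m)}$ gives (13). ∎

To obtain an exact solution, we restore complementary slackness from time to time.

**A completion.** Start with an empty set $B$ of columns. While $b$ is not in the span of $B$, make a ratio test along an ascending circuit orthogonal to $B$, and add the blocking column to $B$. If the circuit is unblocked, stop.

To find such a circuit, extend $B$ to a basis. The vector $b$ has a nonzero coordinate on some added column, and the corresponding row of the inverse, suitably signed, will do. The columns of $B$ remain tight and independent. After at most $m$ tests we therefore have a basic solution

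$$b=\sum_{j\in B}x_ja_j. \tag{14}$$

**The full algorithm** repeats the following two steps, with $R=900m\lceil\log_2(2m\kappa)\rceil$.

(A) Perform a completion. If $x\ge0$ in (14), stop.

(B) Set $Q=I$ and perform $R$ rounds.

Ties in (3) are broken lexicographically, by treating $c_j$ as $c_j+\delta^j$ for an arbitrarily small $\delta>0$.

**Theorem 4.** *For any real cost vector and any dual feasible start, the algorithm stops after $O(nm^3\log(2m\kappa))$ ratio tests, with one of two results:*

*(I) an unblocked ascending circuit, which proves the primal infeasible;*

*(II) optimal solutions $x$ and $\pi$ of the primal and dual.*

*Every direction is an ascending circuit determined by $A$, $b$, $\kappa$ and the indices of the earlier blocking columns. Each iteration takes a number of arithmetic operations polynomial in $m$, $n$ and $\log(2\kappa)$.*

*Proof.* For all small $\delta>0$, the columns tight at any point are independent. Indeed, a dependence $\sum\lambda_ja_j=0$ among them would give $\sum\lambda_j(c_j+\delta^j)=0$, and only finitely many minimal dependences need be considered. Any finite part of the lexicographic run agrees with the run for a sufficiently small real $\delta$. Setting $\delta=0$ at the end preserves feasibility and complementarity. As our bound does not involve $c$, we may simply assume that tight columns are independent.

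Put $\varepsilon=1/(4m\kappa^2)$. Our choice of $R$ gives $e^{R/(18m)}\ge(2m\kappa)^{49}$, so the right side of (13) is at most $\varepsilon^{14}$.

Suppose the primal is infeasible. Then the dual is unbounded. If step (B) were ever completed, letting $b\cdot z\to\infty$ in (13) would give $1\le\varepsilon$. So the algorithm stops with result (I) before the first step (B) ends.

Suppose the primal is feasible. If a completion ends at an optimal $\pi$, an optimal primal solution uses only tight columns. These are independent, so that solution is (14), and the algorithm stops. An unsuccessful completion therefore ends at a point $\pi^0$ whose value falls short of the optimum by some $G>0$.

By Theorem 3, the following step (B) ends at a point $\pi'$ that falls short by at most $\varepsilon G$. Using (14),

$$\tfrac34G\le b\cdot(\pi'-\pi^0)=-\sum_{j\in B}x_js_j(\pi')\le m\kappa\max_{j\in B}s_j(\pi').$$

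Some column $j$ that was tight at $\pi^0$ thus has $s_j(\pi')\ge3G/(4m\kappa)$. All later steps follow ascending circuits and gain at most $\varepsilon G$ in total. By (8) they change $s_j$ by at most $\kappa\varepsilon G=G/(4m\kappa)$. Hence column $j$ is never tight again.

Each unsuccessful completion eliminates a different column, so there are at most $n$ of them. The number of ratio tests is at most $(n+1)m+nRT$.

The assertion about the directions is clear from the construction. Apart from linear algebra and Lemma 1, an iteration needs only $\nu_0$ and the $\nu_j$ of its blocking column. By (8), both vectors have Euclidean length between $1/(\sqrt m\,\kappa^2)$ and $\sqrt m\,\kappa$. Since $I\preceq Q\preceq2^RI$, the required powers of two have exponents of order $R$. ∎

We add three remarks.

*Size of the numbers.* For rational data the algorithm runs in polynomial time. Cramer's rule supplies a $\kappa$ of polynomial length. The bound on the exponents of the $\nu_j$ keeps $Q$, $r$ and $\sigma$ of polynomial length. Each ratio test applies to $\pi$ an affine map with coefficients of polynomial length, and there are polynomially many tests.

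*Dependence on $b$.* Frank and Tardos [11] compute in polynomial time, for rational $b$ and a positive integer $N$, an integer vector $\tilde b$ with $\|\tilde b\|_\infty\le2^{4m^3}N^{m(m+2)}$. It has the property that $\tilde b\cdot g$ and $b\cdot g$ have the same sign for all integer $g$ with $\|g\|_1<N$. Suppose the original $A$ is integral, with subdeterminants of all orders at most $\Delta$ in absolute value, and take $N=m\Delta+1$. Then $b$ and $\tilde b$ have the same ascending circuits, and their basic solutions have the same signs. Running the algorithm with $\tilde b$ solves (1) in a number of ratio tests polynomial in $m$, $n$ and $\log\Delta$ alone.

*The starting point.* If no dual feasible point is known, first apply the algorithm to the enlarged dual constraints used in [6]: maximize $\pi_0$ subject to $\pi_0\le0$ and $\pi_0+a_j\cdot\pi\le c_j$. A starting point is $\pi=0$, $\pi_0=\min(0,c_1,\dots,c_n)$, and $\kappa$ is taken for this enlarged problem. Its optimal value is zero exactly when (2) is feasible.

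## 5. NUMERICAL EXAMPLES

**Example I.** Table 1 lists the endpoints of the edges of path 1 when $m=3$. One step in the direction $(1,0,0)$ would lead from the start to the optimum, whereas the path takes four.

*Table 1. Path 1 for $m=3$*

| $v_0$ | $v_1$ | $v_2$ | $\pi_1$ | $\pi_2$ | $\pi_3$ |
|---|---|---|---|---|---|
| 1 | 1 | 1 | 0 | 0 | 0 |
| 3/4 | 1/2 | 0 | 22349 | 301/3 | 152/3 |
| 1/2 | 0 | 1 | 44700 | 200 | 100 |
| 1/4 | 1/2 | 0 | 67349 | 301/3 | 152/3 |
| 0 | 1 | 1 | 90000 | 0 | 0 |

**Example II.** Let $a_1=(1,0)$, $a_2=(0,1)$, $a_3=(-1,1)$, $b=(-1,2)$ and $c=(0,0,c_3)$ with $c_3>0$. Start a round at $\pi=0$ with $Q=I$, so that $\nu_0=1/4$ and $\nu_2=1$. Table 2 records the first seven ratio tests. Each of the other iterations adds $b/4$ to $r$.

*Table 2. The beginning of a round*

| $t$ | $r=\sigma$ | Direction of $g$ | Blocking column | New $\pi$ |
|---|---|---|---|---|
| 5 | $(-1,\,2)$ | $(0,1)$ | 2 | $(0,0)$ |
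| 7 | $(-5/4,\,3/2)$ | $(0,1)$ | 2 | $(0,0)$ |
| 10 | $(-7/4,\,3/2)$ | $(0,1)$ | 2 | $(0,0)$ |
| 12 | $(-2,\,1)$ | $(0,1)$ | 2 | $(0,0)$ |
| 15 | $(-5/2,\,1)$ | $(0,1)$ | 2 | $(0,0)$ |
| 18 | $(-3,\,1)$ | $(0,1)$ | 2 | $(0,0)$ |
| 20 | $(-13/4,\,1/2)$ | $(-1,0)$ | 3 | $(-c_3,0)$ |

The six steps of length zero do the work that [6] assigns to the simplex method. The seventh reaches the dual optimum, which is complementary to $x=(0,1,1)$.
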